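\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\CK}{\mathscr C_{\mathbf K}}
\newcommand{\bP}{\mathbf P}
\newcommand{\E}{\mathcal E}

\title{Uniform Completion of Low $n$-Rank Tensors at Every Rank\\ via Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding is designed to recover all low $n$-rank tensors from one set of measurements, but its theory assumes a restricted isometry property that entry sampling does not have. In this paper, we give uniform guarantees for completion that cover every rank. Consider the tensors of fixed order $N\ge3$ and side $n$ whose mode spaces have leverage scores at most $K/n$, where $2\le K\le n$; their ranks can be as large as $K$. We show that the least number of entries determining all of them is $n^2K^{N-2}$, up to a factor $O(\log^5n)$. We then propose a hard thresholding algorithm whose steps are semidefinite programs. With high probability, one random sample of $O(K^{\lfloor N/2\rfloor}n^{\lceil N/2\rceil}\log^5n)$ entries makes it converge with rate $\frac12$ to every such tensor, stably under noise and whatever the condition number. For $N=3$ and $N=4$ this is optimal among uniform guarantees, up to the logarithmic factor, for every $K$. Finally, for tensors of bounded rank, coherence and condition number, we prove that the averaged thresholding algorithm of Zhang, Yang and Huang, started at zero with the true $n$-rank and any step size in $(0,2)$, converges linearly once the sampling ratio exceeds $C/n$.

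\medskip\noindent\emph{Keywords:} iterative hard thresholding; tensor completion; uniform recovery; restricted isometry property
\end{abstract}

\section{Introduction}

The recovery of a low-rank matrix from linear measurements $\mathscr A(X)=\mathbf b$ comes with two kinds of guarantee. If $\mathscr A$ has the restricted isometry property (RIP), iterative hard thresholding (IHT) recovers all matrices of a given rank from the same operator (Jain et al., 2010; Goldfarb \& Ma, 2011). We call such a guarantee \emph{uniform}. If $\mathscr A$ reveals a random set $\Omega$ of entries, the RIP fails, and recovery is guaranteed for one incoherent matrix that is fixed before $\Omega$ is drawn (Cand\`es \& Recht, 2009). This restriction is real. Bhojanapalli \& Jain (2014) showed that no set of $n^2/4$ entries determines all incoherent $n\times n$ matrices of rank two.

For tensors of order $N$, Zhang et al.\ (2013) introduced the minimum $n$-rank approximation model
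\begin{equation}\label{model}
\min_X\ \|\mathscr A(X)-\mathbf b\|^2\quad\text{s.t.}\quad \operatorname{rank}(X_{<i>})\le r_i\quad\forall\, i,
\end{equation}
where $X_{<i>}$ is the mode-$i$ unfolding. Their IHT algorithm averages the truncated singular value decompositions of the unfoldings, and they stated a uniform convergence theorem with rate $\frac12$ under an RIP. Their experiments, however, all concern completion, where that hypothesis fails as soon as one entry is missing. The RIP analysis of Rauhut et al.\ (2017) does not cover completion either.

Later work on exact completion treats one fixed tensor. Unfolding into a nearly square matrix takes about $r^{\lfloor N/2\rfloor}n^{\lceil N/2\rceil}$ samples for side $n$ and rank $r$ (Mu et al., 2014). For $N=3$, about $n^{3/2}$ entries suffice in polynomial time, up to factors depending on the rank and the coherence. This was proved for orthogonal tensors by Potechin \& Steurer (2017), and for low $n$-rank, with further factors of the condition number, by Xia \& Yuan (2019) and Tong et al.\ (2022). Harris \& Zhu (2021) gave uniform guarantees on fixed patterns. These bound the mean squared error without giving exact recovery, and their estimator is not known to be computable in polynomial time.

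In this paper, we study exact uniform completion over the whole range of ranks. Suppose that the mode spaces have leverage scores at most $K/n$, with $2\le K\le n$. In the usual notation $K=\mu r$, where $\mu$ is the coherence. For fixed $N\ge3$ we prove three results. The first two are established for arbitrary side lengths.
\begin{itemize}
\item No set of $2^{-N}n^2K^{N-2}$ entries determines all these tensors. With high probability, $Cn^2K^{N-2}\log^5n$ random entries give an RIP on their differences (Theorem \ref{rip}).
\item With high probability, one sample of $CK^{\lfloor N/2\rfloor}n^{\lceil N/2\rceil}\log^5n$ random entries makes a hard thresholding algorithm with polynomial-time steps converge with rate $\frac12$ to all of them (Theorem \ref{main}). The algorithm needs $K$ but not the $n$-rank, and no condition number enters. An adversary who has seen the sample may choose the tensor and the noise, and may reveal further entries. For $N=3$ and $N=4$, the sample size meets the lower bound up to the logarithmic factor, for every $K$.
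\item The algorithm of Zhang et al.\ itself, started at zero with the true $n$-rank, converges linearly to all tensors of bounded rank, coherence and condition number. A random sample with a large constant number of entries per fiber, on average, suffices with high probability (Theorem \ref{avg}).
\end{itemize}
The first two results do not improve the sample sizes known for one fixed tensor. They show what uniformity costs, and that it can be attained efficiently. Regarding the third, the closest results that we know are for matrices. Ding \& Chen (2020) analyzed IHT with a step proportional to the inverse sampling ratio, and Vu et al.\ (2022) proved local convergence with unit step.

We borrow several ideas. The chaining argument follows Rudelson \& Vershynin (2008), and an RIP for incoherent matrices, though not for their differences, appears in Jain et al.\ (2010). Our factorization norms are local max norms (Foygel et al., 2012), and dimension reduction for norms of this kind is standard (Linial et al., 2007). Exact completion by repeated approximate completion of a residual appears in Kelner et al.\ (2023). Our thresholding step combines the higher-order SVD (De Lathauwer et al., 2000) with a relaxation of Fantope type (Vu et al., 2013). The lower bound is a hitting set argument for combinatorial rectangles (Linial et al., 1997). The main new ingredients are the entropy bound of Lemma \ref{entropy}, the splitting of the error in Lemma \ref{split}, and the norm of Lemma \ref{contract}.

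The paper proceeds as follows. Section 2 fixes the notation and Section 3 describes the two algorithms. Section 4 proves the results for arbitrary rank, and Section 5 treats averaged thresholding. Implementation is discussed in Section 6, and Section 7 concludes.

\section{Preliminary knowledge}

The order $N\ge3$ is fixed. A tensor is a real function of $x=(x_1,\dots,x_N)\in[n_1]\times\dots\times[n_N]$, and $D=n_1\cdots n_N$. We write $\Av$ for the average over all arguments of a function and $\Av_i$ for the average over $x_i$. Norms of tensors, and of functions on $[n_i]$, are normalized: $\langle X,Y\rangle=\Av(XY)$ and $\|X\|_2^2=\Av X^2$. Auxiliary vectors carry the ordinary inner product and the Euclidean norm $|\cdot|$. Until Section 5, constants $C$ depend only on $N$.

A mode-$i$ \emph{fiber} is obtained by fixing all coordinates except $x_i$, and a mode-$i$ \emph{slice} by fixing $x_i$ alone. The mode-$i$ fibers are the columns of $X_{<i>}$. Their span is the \emph{mode-$i$ space}, and the dimensions of these spaces form the $n$-rank. A matrix with subscript $i$ acts on the mode-$i$ fibers, so that matrices acting in different modes commute. For orthogonal projectors $P_1,\dots,P_N$ we put $Q_i=I-P_i$, $P=P_1\cdots P_N$ and $P_{-i}=\prod_{l\ne i}P_l$.

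\begin{definition}
A subspace of $\mathbb R^n$ is \emph{$k$-incoherent} if the diagonal entries of its orthogonal projector are at most $k/n$. Given $\mathbf K=(K_1,\dots,K_N)$ with $2\le K_i\le n_i$, the class $\CK$ consists of the tensors whose mode-$i$ space is $K_i$-incoherent for every $i$.
\end{definition}

Equivalently, an orthonormal basis $f_1,\dots,f_r$ of the subspace has rows $u(a)=(f_1(a),\dots,f_r(a))$ with $|u(a)|^2\le k$. Hence $r\le k$, and incoherence passes to smaller subspaces. Our sample sizes are expressed through
\[
\Lambda_h=\max_{|S|=h}\ \prod_{i\in S}n_i\prod_{i\notin S}K_i ,
\]
which is nondecreasing in $h$ and at most $D$. For equal sides and equal $K_i$, it is $n^hK^{N-h}$.

A \emph{random sample with ratio $p$} contains each position independently with probability $p$. We put $m=pD$, and for any set $\Omega$ of positions we write
\[
\|X\|_\Omega^2=\frac1m\sum_{x\in\Omega}X(x)^2 .
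\]

If $X=PX$, then for every tensor $M$,
\begin{equation}\label{tel}
M-X=\sum_{i=1}^N\Delta_i,\qquad \Delta_i=P_1\cdots P_{i-1}Q_i(M-X)\quad(i<N),\qquad \Delta_N=P_1\cdots P_{N-1}(M-X).
\end{equation}
Clearly $\|\Delta_i\|_2\le\|M-X\|_2$. The mode-$l$ space of $\Delta_i$ lies in the range of $P_l$ if $l<i$. It lies in the mode-$l$ space of $M$ if $l>i$, because $Q_iX=0$.

We use three standard facts (Ledoux \& Talagrand, 1991; Vershynin, 2018).
\begin{itemize}
\item[(F1)] \emph{Johnson--Lindenstrauss.} Given $s\ge2$ vectors and $0<\epsilon\le1$, there is a linear map $T$ into $\mathbb R^k$, with $k\le C\epsilon^{-2}\log s$, such that $|\langle Tv,Tw\rangle-\langle v,w\rangle|\le\epsilon|v||w|$ for any two of them, equal or not.
\item[(F2)] \emph{Dual Sudakov.} If $|v_1|,\dots,|v_s|\le1$, then $\{(\langle c,v_j\rangle)_{j\le s}:|c|\le1\}$ can be covered by $\exp(C\epsilon^{-2}\log 2s)$ balls of radius $\epsilon$ in the maximum norm.
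\item[(F3)] \emph{Dudley.} Let a process have subgaussian increments with respect to a metric, with covering numbers $\mathcal N(t)$, and let it vanish at one point. For $q\ge1$, the $L_q$ norm of the supremum of its absolute value is at most $C(\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+\sqrt q\,\mathrm{diam})$.
\end{itemize}

\section{Iterative hard thresholding for low $n$-rank tensor completion}

We observe $B=M+\E$ on $\Omega$, where $M$ is the unknown tensor and $\E$ is noise. Let $R_i(Y)$ be the tensor whose mode-$i$ unfolding is a best rank-$r_i$ approximation of $Y_{<i>}$. For completion, the method of Zhang et al.\ (2013) for \eqref{model} reads as follows. The weights $w_i$ are positive with sum one, and products of tensors are entrywise.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 3.1}\quad Averaged hard thresholding\\
\hline
\textbf{Input}: $B$ on $\Omega$, ranks $r_i$, weights $w_i$, step size $\tau$; set $X^0=0$\\
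\quad\textbf{for} $k=0,1,\dots$\\
\qquad $Y^k=X^k+\tau\mathbf 1_\Omega\,(B-X^k)$\\
\qquad $X^{k+1}=\sum_{i=1}^N w_iR_i(Y^k)$\\
\hline
\end{tabular}
\end{center}

For $\tau=1$, the first step adds the correction of least Frobenius norm that fits the data. To reach large ranks we make two changes. We measure the correction in a norm adapted to the current iterate, and we make the thresholding respect incoherence.

For a nonempty proper subset $S\subset[N]$, put $K_S=\prod_{i\in S}K_i$. Let $\|X\|_S$ be the least $t\ge0$ for which there are vectors $u(x_S)$ and $c(x_{S^c})$ with
\begin{equation}\label{fac}
X(x)=\langle u(x_S),c(x_{S^c})\rangle,\qquad |u(x_S)|^2\le tK_S,\qquad \Av|c|^2\le t .
\end{equation}
This is a norm; the triangle inequality follows by concatenating vectors. Expanding $X$ in a product of orthonormal bases of its mode spaces, over $l\in S$, shows that
\begin{equation}\label{inc}
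\|X\|_S\le2^{N/2}\|X\|_2\quad\text{if the mode-$l$ space of $X$ is $2K_l$-incoherent for all $l\in S$.}
\end{equation}

Call $\bP=(P_1,\dots,P_N)$ \emph{admissible} if each $P_i$ is the orthogonal projector onto a $2K_i$-incoherent subspace. For such $\bP$, define the norm
\begin{equation}\label{norm}
\|E\|_{\bP}=\min\Big\{\sum_{i}\|E_i\|_2+\sum_{S}\max\big(\|E_S\|_S,\|E_S\|_{S^c}\big):\ E=\sum_iE_i+\sum_SE_S,\ \ P_{-i}E_i=E_i\Big\},
\end{equation}
where $S$ runs over the subsets of size $\lceil N/2\rceil$. The terms $E_i$ may be concentrated on one slice, but they lie in known linear spaces. The terms $E_S$ lie in no known space, but they are spread out. Set $\gamma^{-1}=4(1+\sqrt{2N})N^22^{N/2}$.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 3.2}\quad Incoherent hard thresholding\\
\hline
\textbf{Input}: $B$ on $\Omega$, $\mathbf K$, $m$; set $X^0=0$ and $\bP^0=(0,\dots,0)$\\
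\quad\textbf{for} $k=0,1,\dots$\\
\qquad $E^k\in\arg\min_E\ 2\|B-X^k-E\|_\Omega+\gamma\|E\|_{\bP^k}$, \quad $Y^k=X^k+E^k$\\
\qquad\textbf{for} $i=1:N$\\
\qquad\quad choose $A_i$ maximizing $\langle Y^k,A_iY^k\rangle$ subject to $0\preceq A_i\preceq I$, $(A_i)_{aa}\le K_i/n_i$ for all $a$\\
\qquad\quad let $P_i^{k+1}$ project onto the eigenvectors of $A_i$ with eigenvalues at least $\frac12$\\
\qquad $X^{k+1}=P_1^{k+1}\cdots P_N^{k+1}Y^k$\\
\hline
\end{tabular}
\end{center}

\section{Convergence results for arbitrary rank}

We first determine when entry sampling is a restricted isometry, and then analyze Algorithm 3.2.

\begin{definition}
The \emph{restricted isometry constant} $\delta_{\mathbf K}(\Omega)$ is the least $\delta$ such that
\[
(1-\delta)\|M-M'\|_2^2\le\|M-M'\|_\Omega^2\le(1+\delta)\|M-M'\|_2^2\qquad\text{for all }M,M'\in\CK .
\]
\end{definition}

For a set $\mathscr T$ of tensors, let $\mathcal N(\mathscr T,t)$ be the least number of $\|\cdot\|_\infty$-balls of radius $t$ that cover it, and put $J(\mathscr T)=\int_0^\infty\sqrt{\log\mathcal N(\mathscr T,t)}\,dt$.

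\begin{lemma}\label{entropy}
Partition the modes into $q\ge2$ groups, so that a position is written $y=(y_1,\dots,y_q)\in I_1\times\dots\times I_q$. Let $k_1,\dots,k_q\ge1$, and suppose that $L=\max_j|I_j|\prod_{l\ne j}k_l$ is at most $2^ND$. Let $\mathscr B$ be the set of tensors $X$ that have, for every $j$, a representation
\[
X(y)=\Big\langle c_j(y_j),\bigotimes_{l\ne j}u_{j,l}(y_l)\Big\rangle,\qquad |u_{j,l}(y_l)|^2\le k_l,\qquad\Av|c_j|^2\le1 .
\]
Then $\|X\|_\infty\le\sqrt L$ on $\mathscr B$, and $J(\mathscr B)\le C\sqrt L\log^{5/2}D$.
\end{lemma}

\begin{proof}
Write $\ell=\log D$ and $h_j(a)=|c_j(a)|\prod_{l\ne j}\sqrt{k_l}$. Then
\[
|X(y)|\le\min_jh_j(y_j),\qquad\sum_{a\in I_j}h_j(a)^2\le L ,
\]
which gives the first claim. We shall prove that
\begin{equation}\label{cover}
\log\mathcal N(\mathscr B,t)\le CL\ell^3/t^2\qquad\text{for }1/D\le t\le\sqrt L .
\end{equation}
This suffices. Indeed, for $t<1/D$ we may use $\log\mathcal N(\mathscr B,t)\le D\log(3\sqrt L/t)$, which contributes at most $C$ to the integral.

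Entries with $\min_jh_j(y_j)\le t$ are approximated by zero. Every other position lies in one of the boxes
\[
\{y:\ h<h_j(y_j)\le2h,\ \ h_l(y_l)>h\text{ for all }l\},\qquad j\in[q],\quad h\in\{t,2t,4t,\dots\},\quad h<\sqrt L .
\]
There are at most $C\ell$ boxes. Each side of a box has at most $b=L/h^2$ elements, so there are at most $\exp(Cb\ell)$ possibilities for it. On the box, the $j$-th representation takes the form
\[
\frac{X(y)}{2h}=\Big\langle c(y_j),\bigotimes_{l\ne j}v_l(y_l)\Big\rangle ,
\]
with all vectors in unit balls. We approximate this array within $C\epsilon$, for $\epsilon\le1$ chosen below.

By projecting onto their span, assume that the vectors $v_l(\cdot)$ have dimension at most $|I_l|$. Treat the groups $l\ne j$ in turn. Each entry equals $\langle z(y),v_l(y_l)\rangle$, where $z(y)$ is the contraction of $c(y_j)$ with the other factors. Apply (F1) to the vectors $z(y)$, the vectors $v_l(a)$, and the mode-$l$ fibers of the arrays $c(a)$. These are at most $3D$ vectors. If the resulting map $T$ lowers the dimension, apply it to $v_l$ and to mode $l$ of $c$. This changes each entry by at most $C\epsilon$, and multiplies each norm by at most $\sqrt2$.

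Afterwards all the $v_l(a)$ have dimension at most $C\ell/\epsilon^2$ and norm at most $C$. Rounding them to an $\epsilon$-net leaves at most $\exp(Cb\ell\epsilon^{-2}\log(C/\epsilon))$ possibilities. Once they are fixed, (F2) gives $\exp(C\ell/\epsilon^2)$ possible approximations for the entries with each value of $y_j$.

Take $\epsilon=t/(C'h)$ with $C'$ large enough that the error in $X$ is at most $t$. Then $\log(C/\epsilon)\le C\ell$, and the logarithm of the number of possibilities for one box is at most $Cb\ell^2/\epsilon^2\le CL\ell^2/t^2$. Summing over the boxes proves \eqref{cover}.
\end{proof}

\begin{lemma}\label{chain}
Let $\mathscr S$ be a Minkowski sum of at most $N+2^N$ sets as in Lemma \ref{entropy}, each with $L\le2^N\Lambda$, where $\Lambda\le D$. Let $R\ge1$ and $0<\delta<1$. If $\Omega$ is a random sample with $m\ge CR^2\delta^{-2}\Lambda\log^5D$, then with probability at least $1-1/D$,
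\[
\big|\,\|\Delta\|_\Omega^2-1\big|\le\delta\qquad\text{for all }\Delta\in R\mathscr S\text{ with }\|\Delta\|_2=1 .
\]
\end{lemma}

\begin{proof}
Let $\Theta$ be the supremum of the left side. Adding nets of the summands shows that $J(R\mathscr S)\le CR\sqrt\Lambda\log^{5/2}D$, and $R\mathscr S$ has diameter at most $CR\sqrt\Lambda$. Put $q=\log D$. By symmetrization with independent signs $\epsilon_x$,
\[
\|\Theta\|_{L_q}\le\frac2m\Big\|\sup_\Delta\Big|\sum_{x\in\Omega}\epsilon_x\Delta(x)^2\Big|\,\Big\|_{L_q}.
\]
Add $0$ to the index set. Given $\Omega$, the process on the right has subgaussian increments for the metric $2\sqrt{m(1+\Theta)}\,\|\Delta-\Delta'\|_\infty$, since
\[
\sum_{x\in\Omega}(\Delta^2-\Delta'^2)^2\le\|\Delta-\Delta'\|_\infty^2\sum_{x\in\Omega}(\Delta+\Delta')^2\le4m(1+\Theta)\|\Delta-\Delta'\|_\infty^2 .
\]
By (F3), $\|\Theta\|_{L_q}\le\theta\sqrt{1+\|\Theta\|_{L_q}}$ with $\theta=CR(\Lambda\log^5D/m)^{1/2}$. The assumption on $m$ makes $\theta\le\delta/6$, so $\|\Theta\|_{L_q}\le\delta/3$. Markov's inequality gives $\mathbb P(\Theta>\delta)\le3^{-q}\le1/D$.
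\end{proof}

We use two families of sets.
\begin{itemize}
\item $\mathscr B_i$ consists of the tensors with $\|X\|_2\le1$ whose mode-$l$ space is $2K_l$-incoherent for all $l\ne i$. Expansion in orthonormal bases places it in a set of Lemma \ref{entropy}, with $q=N$, $k_i=n_i$ and $k_l=2K_l$ for $l\neq i$. Here $L\le2^N\Lambda_2$.
\item For $|S|=\lceil N/2\rceil$, $\mathscr B_S$ consists of the tensors with $\|X\|_S\le1$ and $\|X\|_{S^c}\le1$. It is a set of Lemma \ref{entropy} with the two groups $S,S^c$ and the numbers $K_S,K_{S^c}$. Here $L\le\Lambda_{\lceil N/2\rceil}$.
\end{itemize}

\begin{theorem}\label{rip}
\emph{(a)} For every set $\Omega$ with $|\Omega|\le2^{-N}\Lambda_2$, two different rank-one tensors in $\CK$ agree on $\Omega$.

\emph{(b)} If $0<\delta<1$ and $\Omega$ is a random sample with $m\ge C\delta^{-2}\Lambda_2\log^5D$, then $\delta_{\mathbf K}(\Omega)\le\delta$ with probability at least $1-1/D$.
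\end{theorem}

\begin{proof}
(a) Let the maximum defining $\Lambda_2$ be attained at $\{i,j\}$. Some slice $x_i=a$ contains at most $|\Omega|/n_i$ points of $\Omega$. For $l\ne i,j$, choose independent uniformly random sets $S_l\subset[n_l]$ of size $\lceil n_l/K_l\rceil\le2n_l/K_l$. The expected number of those points with $x_l\in S_l$ for all $l\ne i,j$ is at most
\[
\frac{|\Omega|}{n_i}\prod_{l\ne i,j}\frac2{K_l}\le\frac{n_j}4 .
\]
Fix a choice that attains this bound, and let $S_j$ be the set of values not taken by $x_j$ at the remaining points. Then $|S_j|\ge n_j/K_j$, and $\Omega$ misses the box $\{x_i=a,\ x_l\in S_l\text{ for }l\ne i\}$. The tensor $\prod_{l\ne i}\mathbf 1_{S_l}(x_l)$ belongs to $\CK$. So does the tensor obtained by reversing its sign on the slice $x_i=a$, and the two differ only on the box.

(b) Apply \eqref{tel} with $X=M'$ and the projectors onto the mode spaces of $M'$. If $\|M-M'\|_2=1$, it shows that $M-M'\in\sum_i\mathscr B_i$. Now use Lemma \ref{chain} with $R=1$.
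\end{proof}

\noindent\textbf{Remark.} The dependence on $K$ in (a) is also forced by rank alone. Let all $n_l=n$ and $K_l=K$, where $K$ divides $n$. Shrink $S_j$ to size $n/K$, choose a set $S_i\ni a$ of that size, and extend every $S_l$ to a partition into equal parts $S_l^1=S_l,\dots,S_l^K$. The tensor $\sum_{s}\prod_l\mathbf 1_{S_l^s}(x_l)$ has all ranks equal to $K$, coherence one and equal singular values. Reversing its sign on the slice $x_i=a$ preserves these properties and changes no observed entry.

\medskip
The next lemma is the reason for the definition \eqref{norm}. A difference of incoherent tensors need not be incoherent. However, its concentrated parts lie in linear spaces that the current iterate already provides.

\begin{lemma}\label{split}
If $M\in\CK$, $\bP$ is admissible and $X=PX$, then $\|M-X\|_{\bP}\le N^22^{N/2}\|M-X\|_2$.
\end{lemma}

\begin{proof}
Put $E=M-X$. Then $Q_iM=Q_iE$, so $\|Q_iM\|_2\le\|E\|_2$. Expand $I=\prod_l(P_l+Q_l)$, and group the terms that have at least two factors $Q$ by the first two positions of those factors. This gives
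\[
E=PE+\sum_iP_{-i}Q_iM+\sum_{i<j}W_{ij},\qquad W_{ij}=Q_iQ_j\Pi_{ij} M,\qquad\Pi_{ij}=\prod_{l<j,\ l\ne i}P_l .
\]
Each of the first $N+1$ terms is fixed by some $P_{-i}$ and has norm at most $\|E\|_2$.

Given $i<j$, choose $S$ of size $\lceil N/2\rceil$ with $i\in S$ and $j\notin S$. We have
\[
W_{ij}=\Pi_{ij} Q_jM-P_i\Pi_{ij} Q_jM .
\]
Both tensors on the right have norm at most $\|E\|_2$. For each of them and each $l\ne j$, the mode-$l$ space lies in that of $M$ or in the range of $P_l$. Since $j\notin S$, \eqref{inc} gives $\|W_{ij}\|_S\le2^{1+N/2}\|E\|_2$. The identity $W_{ij}=\Pi_{ij} Q_iM-P_j\Pi_{ij} Q_iM$ gives the same bound for $\|W_{ij}\|_{S^c}$, since $i\notin S^c$. The total is at most $(N+1+N(N-1)2^{N/2})\|E\|_2\le N^22^{N/2}\|E\|_2$.
\end{proof}

\begin{lemma}\label{thr}
In Algorithm 3.2, $\bP^{k+1}$ is admissible, and for every $M\in\CK$,
\[
\|M-X^{k+1}\|_2\le(1+\sqrt{2N})\|M-Y^k\|_2 .
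\]
\end{lemma}

\begin{proof}
Omit the iteration indices. By construction, $P_i\preceq2A_i$ and $Q_i\preceq2(I-A_i)$. The first relation shows admissibility. The projector $P_i^M$ onto the mode-$i$ space of $M$ is feasible in the problem defining $A_i$. Hence
\[
\|Q_iY\|_2^2\le2\langle Y,(I-A_i)Y\rangle\le2\|(I-P_i^M)Y\|_2^2\le2\|Y-M\|_2^2 .
\]
Finally, $\|Y-PY\|_2^2\le\sum_i\|Q_iY\|_2^2$, and the triangle inequality completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega_0$ be a random sample with $m\ge C\Lambda_{\lceil N/2\rceil}\log^5D$. With probability at least $1-1/D$, the following holds simultaneously for all $\Omega\supseteq\Omega_0$, all $M\in\CK$ and all $\E$. The iterates of Algorithm 3.2, run on the values of $M+\E$ on $\Omega$, satisfy
\begin{equation}\label{step}
\|M-X^{k+1}\|_2\le\tfrac12\|M-X^k\|_2+4(1+\sqrt{2N})\|\E\|_\Omega .
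\end{equation}
Consequently,
\[
\|M-X^k\|_2\le2^{-k}\|M\|_2+8(1+\sqrt{2N})\|\E\|_\Omega .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{chain} to $\Omega_0$, with $\mathscr S=\sum_i\mathscr B_i+\sum_S\mathscr B_S$, $R=1/\gamma$ and $\delta=\frac12$. On the resulting event, we claim that
\begin{equation}\label{low}
\|\Delta\|_2\le2\|\Delta\|_\Omega+\gamma\|\Delta\|_{\bP}\qquad\text{for all $\Delta$ and all admissible $\bP$.}
\end{equation}
This is trivial if $\gamma\|\Delta\|_{\bP}\ge\|\Delta\|_2$. Otherwise $\Delta/\|\Delta\|_2\in R\mathscr S$ by \eqref{norm}, and then $\|\Delta\|_2\le\sqrt2\|\Delta\|_{\Omega_0}\le\sqrt2\|\Delta\|_\Omega$.

Put $E=M-X^k$, so that $B-X^k=E+\E$ on $\Omega$ and $M-Y^k=E-E^k$. Using \eqref{low}, and then the minimality of $E^k$, we obtain
\begin{align*}
\|M-Y^k\|_2&\le\big(2\|B-X^k-E^k\|_\Omega+\gamma\|E^k\|_{\bP^k}\big)+2\|\E\|_\Omega+\gamma\|E\|_{\bP^k}\\
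&\le4\|\E\|_\Omega+2\gamma\|E\|_{\bP^k}.
\end{align*}
By Lemma \ref{split} and the choice of $\gamma$, the last term is at most $\|E\|_2/(2+2\sqrt{2N})$. Lemma \ref{thr} now gives \eqref{step}, and iterating it gives the second inequality.
\end{proof}

\noindent\textbf{Remark.} For $N=3$ and $N=4$ we have $\lceil N/2\rceil=2$. By Theorem \ref{rip}(a), no sampling pattern and no algorithm can then give uniform exact recovery from fewer entries, apart from the factor $C\log^5D$. This holds for all side lengths and all $\mathbf K$.

For $N\ge5$, the size $\Lambda_2$ is still attained in polynomial time, up to the same factor, if the pattern may be designed. The method is fiber sampling (compare Zhang, 2019). Let $\Omega$ determine all of $\CK$. For each $i$, take a mode-$i$ slice with at most $|\Omega|/n_i$ points of $\Omega$, and observe the whole mode-$i$ fibers through those points. This uses at most $N|\Omega|$ entries. Let $U_l$ be the mode spaces of $M\in\CK$. A nonzero $Z\in\bigotimes_{l\ne i}U_l$ cannot vanish at all these points, as the sign reversal in the proof of Theorem \ref{rip}(a) shows. Therefore the observed mode-$i$ fibers span $U_i$. Each mode-$1$ slice of $M$ is then the unique solution of a linear system in $\bigotimes_{l\ne1}U_l$.

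\section{Convergence results for averaged thresholding}

We return to Algorithm 3.1, with $n_1=\dots=n_N=n$. Fix $\tau\in(0,2)$, the weights and a number $\kappa\ge1$, and put $w=\min_iw_i$. In this section $C$, $c>0$ and $O(\cdot)$ depend only on these and on $N$.

We regard $X_{<i>}$ as an operator between normalized $L_2$ spaces, with adjoint $f\mapsto\Av_i(Xf)$. A function of some of the coordinates is regarded as a tensor that is constant in the others. The operator norm is $\|\cdot\|$. Let $\sigma(M)$ be the least nonzero singular value of the operators $M_{<i>}$. We call $M\ne0$ \emph{$\kappa$-regular} if $\|M\|_\infty\le\kappa\sigma(M)$. Bounded rank, coherence and condition number imply this for a bounded $\kappa$.

Put $G=p^{-1}\mathbf 1_\Omega$ and $H=G-1$. For a slice $s$ and a set $A\subseteq[N]$, draw a point uniformly from $\Omega\cap s$ and replace its coordinates in $A$ by independent uniform ones. Let $\|X\|_{s,A}$ be the root mean square of $X$ at the resulting point, and let $\tn X=\max_{s,A}\|X\|_{s,A}$. This norm dominates $\|X\|_2$ and the normalized $L_2$ norm on every slice, and it is at most $\|X\|_\infty$. For a matrix $T_i$ acting in mode $i$,
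\begin{equation}\label{modes}
\|T_iX\|_{s,A}\le\|T_i\|_{2\to\infty}\|X\|_{s,A\cup\{i\}},\qquad\text{and}\qquad\|T_iX\|_{s,A}\le\|T_i\|\,\|X\|_{s,A}\ \text{ if }i\in A .
\end{equation}

\begin{definition}
For $0<\lambda\le1$, the set $\Omega$ is \emph{$\lambda$-mixing} if every slice contains between $\frac12pn^{N-1}$ and $2pn^{N-1}$ of its points, and $\tn{\Av_i(Hf)}\le\lambda$ for every $i$ and every function $f(x_i)$ with $|f|\le1$.
\end{definition}

\begin{lemma}\label{mix}
If $d=pn$ exceeds a constant depending on $\lambda$ and $N$, a random sample is $\lambda$-mixing with probability at least $1-Cn^{-2}$.
\end{lemma}

\begin{proof}
The slice counts follow from Chernoff's inequality, since $pn^{N-1}\ge dn$.

Put $\xi_f=\Av_i(Hf)$ and $g=1+\Av_iG$, so that $|\xi_f|\le g$. Fix a set $\mathcal F$ of at least $n$ mode-$i$ fibers. With probability $1-O(n^{-3})$, the averages over $\mathcal F$ satisfy
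\[
\Av_{\mathcal F}\,g^7\le C,\qquad\sup_{|f|\le1}\Av_{\mathcal F}|\xi_f|\le Cd^{-1/2}.
\]
For the first bound, the values of $g$ on different fibers are independent and have bounded moments of every fixed order. We apply Markov's inequality to the sixth power of the centered average. For the second, the supremum is a maximum of $2^{n+|\mathcal F|}\le4^{|\mathcal F|}$ signed averages of entries of $H$. By Bernstein's inequality, each exceeds $t\le1$ with probability at most $\exp(-cd|\mathcal F|t^2)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{four}
\sup_{|f|\le1}\Av_{\mathcal F}\,\xi_f^4\le Cd^{-1/4}.
\end{equation}
The same argument works when one fixed value of $x_i$ is omitted from the sums defining $\xi_f$ and $g$.

Apply this to the $n^{N-2}\ge n$ mode-$i$ fibers inside each slice of another mode, for every $i$. As $\xi_f$ does not depend on $x_i$, we get $\|\xi_f\|_{L_4}\le Cd^{-1/16}$ on every slice and on the whole cube. We also get $\|\Av_lG\|_{L_2(s)}\le C$ whenever $s$ is a slice of a mode other than $l$.

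Let $s$ be a mode-$j$ slice. In bounding $\|\xi_f\|_{s,A}$ we may assume $i\in A$. Suppose first that $A$ contains some $l\ne j$. The random point then has a density with respect to the uniform measure on $s$ (if $j\notin A$) or on the cube (if $j\in A$). This density is at most twice the average of $G|_s$ over the coordinates in $A\setminus\{j\}$, so its $L_2$ norm is at most $C$. Hence $\|\xi_f\|_{s,A}\le Cd^{-1/16}$.

The remaining case is $j=i$ and $A=\{i\}$. Condition on $\Omega\cap s$, and let $\mathcal F$ consist of the mode-$i$ fibers through its points. Then $|\mathcal F|\ge n$ if $d\ge2$. The entry in $s$ contributes at most $1/d$ to $|\xi_f|$, and \eqref{four} applies to the other entries. So the same bound holds. In all we have used $O(n)$ events.
\end{proof}

In the next two lemmas, $\Omega$ is $\lambda$-mixing, and $M$ is $\kappa$-regular with $\sigma(M)=1$ and $n$-rank $(r_1,\dots,r_N)$. Thus $r_i\le\|M\|_2^2\le\kappa^2$. Call $L$ \emph{close} if its $n$-rank is at most that of $M$ and $\|L-M\|_\infty\le\frac12$. Then $L_{<i>}$ has exactly $r_i$ nonzero singular values, all at least $\frac12$. The projectors $P_i$ onto its mode spaces therefore satisfy $\|P_i\|_{2\to\infty}\le2\|L\|_\infty\le C$. Put
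\[
S_L=\sum_iw_iP_i-P .
\]

Let $\|X\|_\pi$ be the least value of $\sum_j|a_j|$ such that $X=\sum_ja_j\prod_lf_{j,l}(x_l)$ with all $|f_{j,l}|\le1$. Expand each term of \eqref{tel} in orthonormal bases of its $N-1$ controlled modes. These bases have $O(1)$ elements, all bounded by $C$. For close $L$ we obtain
\begin{equation}\label{pi}
\|M-L\|_\pi\le C\|M-L\|_\infty,\qquad\text{and similarly}\qquad\|M\|_\pi\le C,\qquad\|L_{<i>}^*f\|_\pi\le C\|f\|_2 .
\end{equation}

\begin{lemma}\label{pert}
Let $L$ be close and $Y=L+F+Z$, where $Z=HW+G\E$, $\|W\|_\pi\le e$ and $\|\E\|_\infty\le\lambda e$. Assume that $e$ is at most a given constant, on which $C$ and $c$ may also depend, and that $\omega=\tn F+e\sqrt\lambda\le c$. Let $\hat P_i$ project onto the leading $r_i$ left singular vectors of $Y_{<i>}$, and put $\Gamma_i=\hat P_i-P_i$. Then $\|\Gamma_i\|_{2\to\infty}\le C\omega$. Moreover, there is a tensor $L^+$ of $n$-rank at most that of $M$ with
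\[
\|L^+-L\|_\infty\le C\omega,\qquad\tn{\textstyle\sum_iw_iR_i(Y)-L^+-S_LF}\le C(\omega^2+\lambda e).
\]
\end{lemma}

\begin{proof}
Fix $i$, and identify tensors with their mode-$i$ unfoldings. We first record that, for functions $f$ of $x_i$ and $g$ of the other coordinates,
\begin{equation}\label{Z}
\tn{Z^*f}\le3\lambda e\|f\|_\infty,\qquad\|Zg\|_\infty\le6e\tn g,\qquad\|Zg\|_\infty\le3\lambda e\|g\|_\pi .
\end{equation}
The first bound is the mixing condition applied to each product in $W$, together with $\tn{\Av_iG}\le2$ for the noise. The second follows from $|Z|\le2e(G+1)$ and the slice counts. For the third, average each product over the slice by first averaging in a mode other than $i$, and use mixing again. The noise contributes at most $2\lambda e\|g\|_\infty$.

The first two bounds give $\|ZZ^*\|_{\infty\to\infty}\le18\lambda e^2$, and hence $\|Z\|\le C\omega$. So $\|Y-L\|\le C\omega$. The $r_i$-th singular value of $Y$ is then at least $\frac14$, and $\|\Gamma_i\|\le C\omega$ by the $\sin\theta$ theorem (Wedin, 1972).

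Let $T$ be the inverse of $YY^*$ on the range of $\hat P_i$, extended by zero. Then $\hat P_i=YY^*T$, $\|T\|\le16$ and $\|T\|_{2\to\infty}\le16\|\hat P_i\|_{2\to\infty}$. Since $Q_iL=0$,
\[
Q_i\hat P_i=Q_i(FY^*+ZL^*+ZF^*)T+Q_iZZ^*T .
\]
Each of $FY^*$, $ZL^*$ and $ZF^*$ has $2\to\infty$ norm at most $C\omega$. This follows from $\|F\|_{2\to\infty}\le\tn F$, from \eqref{pi} and \eqref{Z}, and from $\tn{F^*f}\le\tn F\|f\|_2$. Also $\|Q_i\|_{\infty\to\infty}\le C$ and $\Gamma_i=Q_i\hat P_i+P_i\Gamma_i$. Therefore
\[
\|\Gamma_i\|_{2\to\infty}\le C\omega+C\omega^2\big(C+\|\Gamma_i\|_{2\to\infty}\big),
\]
which proves the first claim when $c$ is small.

Next,
\[
R_i(Y)=\hat P_iY=L+P_iF+\Gamma_iL+\Gamma_iF+\hat P_iZ .
\]
By \eqref{modes}, $\tn{\Gamma_iF}\le C\omega^2$. The range of $\hat P_i$ has an orthonormal basis of $O(1)$ bounded functions, so \eqref{Z} gives $\tn{\hat P_iZ}\le C\lambda e$. Define $L^+=\prod_i(I+w_i\Gamma_i)(L+PF)$. Its $n$-rank is at most that of $L$. Since $\|PF\|_\infty\le C\omega$,
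\[
L^+=L+PF+\sum_iw_i\Gamma_iL+O(\omega^2)
\]
entrywise. Comparing this with the weighted sum of the $R_i(Y)$ proves the lemma.
\end{proof}

The term $S_LF$ is the amount by which averaging misses the set of low $n$-rank tensors, to first order. The following lemma shows that it is damped.

\begin{lemma}\label{contract}
\emph{(a)} There is a norm $[\,\cdot\,]$ with $\tn X\le[X]\le C\tn X$ such that
\[
[(1-\tau\mathbf 1_\Omega)X]\le[X],\qquad[S_LX]\le(1-w/2)[X]\quad\text{for all close }L .
\]
\emph{(b)} Let $L$ be close with $\vartheta=\|L-M\|_\infty\le c$, and let $0<\beta\le\max\{1,1/(2-\tau)\}$. Then there is a close $L'$ with $\|L'-(1-\beta)L-\beta M\|_\infty\le C\beta\vartheta^2$.
\end{lemma}

\begin{proof}
(a) Put $\nu_l(X)=\max_{s,\,|A|=l}\|X\|_{s,A}$, so that $\nu_N(X)=\|X\|_2$. The $P_i$ are commuting projectors, so $\|S_L\|\le1-w$. For $l<N$, we apply the second bound in \eqref{modes} to the terms with $i\in A$, and the first to the others. This gives
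\[
\nu_l(S_LX)\le(1-w)\nu_l(X)+C\nu_{l+1}(X)+C\nu_N(X).
\]
Hence $[X]=\sum_{l=0}^Nb^l\nu_l(X)$ satisfies $[S_LX]\le(1-w+C/b)[X]$ for $b\ge2$, and we choose $b$ large. The other inequality holds because $|1-\tau\mathbf 1_\Omega|\le1$.

(b) Apply Lemma \ref{pert} with $F=M-L$ and $Z=0$. The projectors of $M$ are $P_i+\Gamma_i$, with $\|\Gamma_i\|_{2\to\infty}\le C\vartheta$. Expanding $M=\prod_i(P_i+\Gamma_i)(L+F)$ gives $M=L+PF+\sum_i\Gamma_iL+O(\vartheta^2)$ entrywise. Take $L'=\prod_i(I+\beta\Gamma_i)(L+\beta PF)$.
\end{proof}

\begin{theorem}\label{avg}
Let $\Omega$ be a random sample with ratio $p\ge C/n$. With probability at least $1-Cn^{-2}$, the following holds simultaneously for all $\kappa$-regular $M$ and all $\E$ with $\|\E\|_\infty\le c\,\sigma(M)$. Algorithm 3.1, run with the $n$-rank of $M$, satisfies
\[
\|M-X^k\|_2\le C(1-cp)^k\sigma(M)+C\|\E\|_\infty\qquad\text{for all }k .
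\]
\end{theorem}

\begin{proof}
By Lemma \ref{mix}, we may assume that $\Omega$ is $\lambda$-mixing for a small constant $\lambda$, to be fixed last. Until then the constants $C$ do not depend on $\lambda$. Normalize $\sigma(M)=1$, assume $\|\E\|_\infty\le\lambda$, and put
\[
\eta=\tau p,\quad\alpha_k=1-(1-\eta)^k,\quad c_0=\tfrac18\min\{1,2-\tau,w\},\quad q=1-c_0\eta,\quad u_k=q^k+\|\E\|_\infty/\lambda .
\]
Then $|1-\eta|\le q^2$, $q\ge1-w/4$ and $qu_k\le u_{k+1}\le2$. Considering the cases $\eta\le1$ and $\eta>1$ separately, we also have
\begin{equation}\label{alpha}
0<\frac{\eta}{\alpha_{k+1}}\le\max\Big\{1,\frac1{2-\tau}\Big\},\qquad\eta\sum_{j=0}^kq^j\le\min\{\eta(k+1),1/c_0\}\le C\alpha_{k+1}.
\end{equation}
We prove by induction that
\begin{equation}\label{ind}
X^k=\alpha_kL_k+\eta J_k,\qquad L_k\text{ close},\qquad\vartheta_k:=\|L_k-M\|_\infty\le\lambda^{1/3}u_k,\qquad[J_k]\le\sqrt\lambda\,u_k .
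\end{equation}
For $k=0$, take $L_0=M$ and $J_0=0$.

Assume \eqref{ind} up to $k$, and put $\beta=\eta/\alpha_{k+1}$. Since $\tau\mathbf 1_\Omega=\eta G$ and $\alpha_{k+1}=(1-\eta)\alpha_k+\eta$,
\[
\frac{Y^k}{\alpha_{k+1}}=(1-\beta)L_k+\beta M+\beta(1-\tau\mathbf 1_\Omega)J_k+Z,\qquad Z=\beta H(M-\alpha_kL_k)+\beta G\E .
\]
By Lemma \ref{contract}, the right side equals $L'+F+Z$, where $L'$ is close and $[F]\le\beta[J_k]+C\beta\vartheta_k^2$. By \eqref{pi}, $\|M-\alpha_kL_k\|_\pi\le C(|1-\eta|^k+\vartheta_k)\le Cu_k$. Thus Lemma \ref{pert} applies at $L'$, with $e=C\beta u_k$ and $\omega\le C\beta\sqrt\lambda\,u_k$.

Let $L_{k+1}$ be the tensor $L^+$ that it provides, and define $J_{k+1}$ by the equation in \eqref{ind}. Then $\beta J_{k+1}=S_{L'}F+O(\beta\lambda u_k)$ in the norm $[\,\cdot\,]$. For small $\lambda$ it follows that
\[
[J_{k+1}]\le\big((1-w/2)\sqrt\lambda+C\lambda^{2/3}\big)u_k\le\sqrt\lambda\,u_{k+1}.
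\]
Furthermore, $L_{k+1}-M=(1-\beta)(L_k-M)+O(\beta\sqrt\lambda\,u_k)$ entrywise. Multiplying by $\alpha_{k+1}$ gives
\[
\alpha_{k+1}\vartheta_{k+1}\le|1-\eta|\,\alpha_k\vartheta_k+C\eta\sqrt\lambda\,u_k .
\]
This inequality also holds at all earlier steps. We sum it, using $|1-\eta|^ju_{k-j}\le q^ju_k$ and \eqref{alpha}, and find $\vartheta_{k+1}\le C\sqrt\lambda\,u_k$. For small $\lambda$ this is at most $\lambda^{1/3}u_{k+1}$, and $L_{k+1}$ is close. The induction is complete.

Finally, \eqref{ind} gives $\|M-X^k\|_2\le|1-\eta|^k\|M\|_2+2\vartheta_k+2[J_k]\le Cu_k$. Fixing $\lambda$ proves the theorem.
\end{proof}

\noindent\textbf{Remark.} When $p=d/n$ with $d$ constant, a fraction of about $e^{-d}$ of the fibers in each mode contains no observation. No single unfolding can then be completed from its rank, so the cooperation of the modes is essential. For $N=3$ and $\kappa\ge2$, the order $p\asymp1/n$ is optimal for a uniform guarantee, by Theorem \ref{rip}(a) with all $K_i=2$.

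\section{Implementation details}

\emph{Semidefinite programs.} Condition \eqref{fac} says that the unfolding of $X$ along $S$ is the off-diagonal block of a positive semidefinite matrix, namely the Gram matrix of the vectors $u$ and $c$, whose diagonal obeys linear constraints. Each iteration of Algorithm 3.2 therefore consists of $N+1$ semidefinite programs of size polynomial in $D$, together with $N$ eigendecompositions.

\medskip\noindent
\emph{Inexact steps.} Suppose that the objective for $E^k$ is minimized within $\zeta$, and that each $A_i$ is feasible and optimal within $\zeta^2$. The proofs of Lemma \ref{thr} and Theorem \ref{main} then give \eqref{step} with an extra term $C\zeta$. Without noise, relative accuracy $\epsilon$ is thus reached in $O(\log(1/\epsilon))$ iterations, and in a number of arithmetic operations polynomial in $D$ and $\log(1/\epsilon)$.

\medskip\noindent
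\emph{Parameters.} Algorithm 3.2 needs neither the $n$-rank nor the noise level. Its iterates have mode-$i$ rank at most $2K_i$. If a tensor $T$ is only approximately of low $n$-rank, Theorem \ref{main} applies with any $M\in\CK$ and $\E=T-M$. The constants have not been optimized, and we report no experiments.

\section{Conclusions}

We have given guarantees for tensor completion that, like those based on the RIP, hold for all tensors of a class at once.
\begin{itemize}
\item For fixed order $N\ge3$, the number of entries needed to determine all of $\CK$ is $\Lambda_2$, up to a factor $O(\log^5D)$. For equal sides this is $n^2K^{N-2}$, at every rank.
\item For orders three and four, Algorithm 3.2 attains this bound from random entries, with rate $\frac12$ and no dependence on the condition number.
\item For $\kappa$-regular tensors with $\kappa$ bounded, averaged thresholding converges from zero with the true $n$-rank, for every step size in $(0,2)$, once the sampling ratio exceeds $C/n$.
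\end{itemize}

Several questions remain. For $N\ge5$ and random entries, we do not close the gap between $\Lambda_2$ and $\Lambda_{\lceil N/2\rceil}$. Part of it may be computational, in view of the evidence of Barak \& Moitra (2016) for a barrier at $n^{N/2}$. We do not know the right power of the logarithm. It would also be interesting to know whether Algorithm 3.1 itself achieves the optimal dependence on the rank for $N=3$.

\section*{References}
\small
\begin{description}
\item Barak, B. \& Moitra, A. (2016) Noisy tensor completion via the sum-of-squares hierarchy. \emph{Proc. COLT}.
\item Bhojanapalli, S. \& Jain, P. (2014) Universal matrix completion. \emph{Proc. ICML}. arXiv:1402.2324.
\item Cand\`es, E. J. \& Recht, B. (2009) Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9.
\item De Lathauwer, L., De Moor, B. \& Vandewalle, J. (2000) A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21.
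\item Ding, L. \& Chen, Y. (2020) Leave-one-out approach for matrix completion: primal and dual analysis. \emph{IEEE Trans. Inform. Theory}, 66.
\item Foygel, R., Srebro, N. \& Salakhutdinov, R. (2012) Matrix reconstruction with the local max norm. \emph{Proc. NIPS}.
\item Goldfarb, D. \& Ma, S. (2011) Convergence of fixed-point continuation algorithms for matrix rank minimization. \emph{Found. Comput. Math.}, 11.
\item Harris, K. D. \& Zhu, Y. (2021) Deterministic tensor completion with hypergraph expanders. \emph{SIAM J. Math. Data Sci.}, 3. arXiv:1910.10692.
\item Jain, P., Meka, R. \& Dhillon, I. S. (2010) Guaranteed rank minimization via singular value projection. \emph{Proc. NIPS}.
\item Kelner, J. A., Li, J., Liu, A., Sidford, A. \& Tian, K. (2023) Matrix completion in almost-verification time. \emph{Proc. FOCS}.
\item Ledoux, M. \& Talagrand, M. (1991) \emph{Probability in Banach Spaces}. Springer.
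\item Linial, N., Luby, M., Saks, M. \& Zuckerman, D. (1997) Efficient construction of a small hitting set for combinatorial rectangles in high dimension. \emph{Combinatorica}, 17.
\item Linial, N., Mendelson, S., Schechtman, G. \& Shraibman, A. (2007) Complexity measures of sign matrices. \emph{Combinatorica}, 27.
\item Mu, C., Huang, B., Wright, J. \& Goldfarb, D. (2014) Square deal: lower bounds and improved relaxations for tensor recovery. \emph{Proc. ICML}. arXiv:1307.5870.
\item Potechin, A. \& Steurer, D. (2017) Exact tensor completion with sum-of-squares. \emph{Proc. COLT}. arXiv:1702.06237.
\item Rauhut, H., Schneider, R. \& Stojanac, \v Z. (2017) Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.}, 523. arXiv:1602.05217.
\item Rudelson, M. \& Vershynin, R. (2008) On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61.
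\item Tong, T., Ma, C., Prater-Bennette, A., Tripp, E. \& Chi, Y. (2022) Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. \emph{J. Mach. Learn. Res.}, 23. arXiv:2104.14526.
\item Vershynin, R. (2018) \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vu, T., Chunikhina, E. \& Raich, R. (2022) On asymptotic linear convergence rate of iterative hard thresholding for matrix completion. arXiv:2112.14733.
\item Vu, V. Q., Cho, J., Lei, J. \& Rohe, K. (2013) Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{Proc. NIPS}.
\item Wedin, P.-\AA. (1972) Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12.
\item Xia, D. \& Yuan, M. (2019) On polynomial time methods for exact low-rank tensor completion. \emph{Found. Comput. Math.}, 19. arXiv:1702.06980.
\item Zhang, A. (2019) Cross: efficient low-rank tensor completion. \emph{Ann. Statist.}, 47.
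\item Zhang, M., Yang, L. \& Huang, Z.-H. (2013) Minimum $n$-rank approximation via iterative hard thresholding. arXiv:1311.4291.
\end{description}

\end{document}
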